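# The Price of Signaling in Decentralized Routing Between Two Initially Unbalanced Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical discrete-time queues, each with its own controller, are considered. Arrivals are Bernoulli with rate $\lambda$ and service times are geometric with rate $\mu$, where $0<\lambda,\mu<1$. In each slot a controller may pass one customer to the other queue, and these transfers are the only means of communication. Ouyang and Teneketzis showed that such controllers match a centralized one when the queues start at the same known length. We determine how much is lost when they do not.

First, let the initial lengths be independent with commonly known distributions, and let their absolute difference $G_0$ have finite mean. The least expected time after which the queues stay within one customer of each other is
$$\mathbf E\big[G_0/2+\log_2\log_2(G_0+2)\big]+O(1),$$
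where the error is bounded in terms of $\lambda$ and $\mu$ alone. A centralized controller needs $\mathbf E[G_0]/2+O(1)$.

Second, let $\lambda<\mu$ and let the holding cost be $x^p$ with $p>1$. Suppose that the initial lengths are commonly known, differ by $d$ and are $O(d)$, and that the horizon is at least $d$. As $d\to\infty$, the least excess cost over centralized control is asymptotic to $\frac14p(p-1)\ell^{p-2}\sigma^2d$. Here $\ell$ is the level at which the mean trajectories meet, and $\sigma^2=\lambda(1-\lambda)+\mu(1-\mu)$.

Both lower bounds hold for all decentralized policies, and both are attained by explicit threshold policies.

## 1 Introduction

Optimal routing to identical parallel queues is well understood when one controller sees every queue (see Winston 1977; Weber 1978; Ephremides et al. 1980; Hordijk and Koole 1990). Much less is known when the information is divided among several controllers. Pandelis and Teneketzis (1996) treat a problem in which observations are shared after one slot. Mahajan (2013) and Nayyar et al. (2013) give structural results that apply when only actions are shared. Actions must then carry information as well as control the system; Chen and Gündüz (2026) study this effect in a linear system.

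The closest work to ours is Ouyang and Teneketzis (2014), whose model we use. Each of two controllers sees its own queue and the customers sent by the other. Under their policy $\hat g$, a controller sends a customer when its queue reaches the midpoint of the range of lengths that are commonly known to be possible. They prove that $\hat g$ attains the centralized optimum over any finite horizon if the initial lengths are equal and commonly known. Under stability and finite-support assumptions, it also attains the optimal long-run average cost. For unequal initial lengths they give an example in which $\hat g$ is not optimal, and they leave the optimal cost undetermined.

Neither optimality result measures the cost of removing an imbalance. In the first there is no imbalance to remove, and in the second its cost is averaged away. This suggests three questions.

How much longer than a centralized controller do two signaling controllers need to balance the queues? Is the delay caused by their ignorance of the initial state? How much holding cost does it add?

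The difficulty is the following. While one queue is much longer than the other, the only useful joint action is for the longer queue alone to send. Repeating that action reveals almost nothing, so the controllers lose track of each other. Yet they must stop at the moment the queues meet. To learn when that is, they must interrupt the flow.

A related problem arises in distributed monitoring, where several sites must detect when the sum of their counters reaches $n$ (Cormode et al. 2011). For random inputs, Wu et al. (2020) solve it with $O(\log\log n)$ messages per site with high probability. Our policy shares the idea behind such bounds, which is to reduce the remaining distance to about its square root in each round. The same recursion governs interpolation search (Yao and Yao 1976; Perl et al. 1978). In the routing problem there is no separate channel, each signal affects the quantity being monitored, and the controllers are free to overshoot.

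### Contribution of the paper

We find the optimal balancing time up to an additive constant, uniformly over all independent initial distributions with finite mean difference (Theorem 1). We also find the optimal excess holding cost, including its leading constant, for power costs, a stable system and a large known initial imbalance (Theorem 2). In that regime the excess cost of $\hat g$ exceeds the optimum by a factor of order at least $d$. We know of no earlier bounds that determine the order of either loss.

### Organization

Section 2 states the model and the two problems. Section 3 collects properties of routing policies. Section 4 defines a policy $\tilde g$ and analyzes its stages. Sections 5 and 6 treat the balancing problem and the finite horizon problem. Section 7 returns to the questions above. The lemmas are proved in the appendices.

### Notation

Superscripts index stations and subscripts index time. We write $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$ and
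$$L(x):=\log_2\log_2(x+2).$$
A logarithm without a base is natural. The letter $C$ denotes a finite constant that may change from line to line. It depends only on $\lambda$ and $\mu$, except in Section 6 and Appendix C, where it may also depend on the parameters $p$ and $\kappa$.

## 2 System Model and Problem Formulation

### System Model

Queue $Q_i$, $i=1,2$, is run by controller $C_i$ and holds $X^i_t$ customers at the start of slot $t$. For $j\ne i$,
$$\overline X^i_t=(X^i_t-D^i_t)^++A^i_t,\qquad X^i_{t+1}=\overline X^i_t-U^i_t+U^j_t. \tag{1}$$
The variables $A^i_t$ and $D^i_t$ are Bernoulli with parameters $\lambda$ and $\mu$ in $(0,1)$. These variables and the initial lengths $X^1_0,X^2_0$ are mutually independent, and their distributions are common knowledge.

The decision $U^i_t\in\{0,1\}$ must satisfy $U^i_t\le\overline X^i_t$. Under a decentralized policy, $g\in\mathcal G_d$, it is a function of $X^i_{0:t}$, $\overline X^i_{0:t}$, $A^i_{0:t}$ and the past actions $U_{0:t-1}$ of both controllers. Under a centralized policy, $g\in\mathcal G_c$, it may depend on the information of both controllers.

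Let $\mathcal F_t$ be generated by $X_0$ and by the arrival and service variables of the slots before $t$. The *gaps* are
$$G_t=|X^1_t-X^2_t|,\qquad \overline G_t=|\overline X^1_t-\overline X^2_t|.$$
A state is *balanced* if its gap is at most one. Note that $|\overline X^i_t-X^i_t|\le1$ and $|G_{t+1}-G_t|\le4$. Put
$$\xi^i_t=A^i_t-D^i_t,\qquad m=\lambda-\mu,\qquad \sigma^2=\operatorname{Var}\xi^i_t,\qquad \delta=1-|m|,\qquad M^i_{s,t}=\sum_{l=s}^{t-1}(\xi^i_l-m).$$

We use three elementary facts:
$$\mathbf P\big(|M^i_{s,s+k}|\ge y\big)\le2e^{-y^2/(2k)}, \tag{2}$$
$$\sup_y\mathbf P\big(M^i_{s,s+k}=y\big)\le C/\sqrt k, \tag{3}$$
$$\mathbf E[\overline G_t\mid\mathcal F_t]=G_t-\mu1_{\{\min X_t=0\}}\quad\text{when }G_t\ge2. \tag{4}$$
The first is the inequality of Hoeffding (1963). The second follows from the bound on binomial probabilities after conditioning on the service variables. Both remain true conditionally on $\mathcal F_s$ when $s$ is a stopping time. The third holds because the longer queue is nonempty and cannot become strictly shorter than the other before routing.

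### 2.1 The balancing problem

Define
$$N=\sum_{t\ge0}1_{\{G_t\ge2\}},\qquad \tau=\inf\{t:\ G_s\le1\text{ for all }s\ge t\}.$$
Thus $N$ counts the unbalanced slots, $\tau$ is the time from which the queues stay balanced, and $N\le\tau$. The objective is to minimize $\mathbf E^g[\tau]$, or $\mathbf E^g[N]$, over $\mathcal G_d$.

### 2.2 The finite horizon problem

For a convex increasing cost $c$, define
$$J^g_T=\mathbf E^g\sum_{t=0}^{T-1}\big(c(X^1_t)+c(X^2_t)\big),\qquad R^g_T=J^g_T-\inf_{g'\in\mathcal G_c}J^{g'}_T.$$
The objective is to minimize the excess cost $R^g_T$ over $\mathcal G_d$.

## 3 Qualitative Properties of Routing Policies

The first property is known (Mahajan 2013; Ouyang and Teneketzis 2014, Property 1).

**Property 1.** Under any $g\in\mathcal G_d$, the collections $(X^i_0,A^i_{0:t},D^i_{0:t})$, $i=1,2$, are conditionally independent given $U_{0:t-1}$.

*Proof.* Fix an action history. It occurs if and only if each controller, when fed the other's part of that history, produces its own part. This is the intersection of one event for each station. ∎

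The next property is the only way in which decentralization enters our lower bounds.

**Property 2.** Let $g\in\mathcal G_d$ and let $s$ be a finite stopping time. Let $K$ be the number of slots from $s$ up to and including the first slot $t\ge s$ with $U_t\neq(1,0)$. Then $K<\infty$ a.s. Moreover $K=K^1\wedge K^2$, where $K^i\in\{1,2,\dots,\infty\}$ is determined by $\mathcal F_s$ and $(A^i_t,D^i_t)_{t\ge s}$.

*Proof.* Run station $i$ from time $s$ as if the other controller always played its component of $(1,0)$. Let $K^i$ count the slots until $C_i$ first departs from its own component. These hypothetical runs agree with the true one up to the first departure. While the action is $(1,0)$, $X^1_t$ never increases, and it decreases in every slot without an arrival. Hence $K<\infty$ a.s. ∎

A *threshold policy* is given by real numbers $\theta_t$ that are functions of $U_{0:t-1}$. Let
$$B^i_t=1_{\{\overline X^i_t\ge\theta_t\}}.$$
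If $\theta_t>0$, the controllers play $U_t=B_t$. If $\theta_t\le0$, both know that $B_t=(1,1)$, and they play $(0,0)$. In either case $B_t$ becomes common knowledge and
$$X^i_{t+1}=\overline X^i_t-B^i_t+B^j_t. \tag{5}$$
Slot $t$ is a *split* if $B^1_t\ne B^2_t$, and a *tie* otherwise.

**Property 3.** Under a threshold policy, $G_{t+1}\le\max(G_t,1)$ at a split and $G_{t+1}\le G_t+2$ at a tie. If $G_t\ge4$, then
$$\mathbf E[G_{t+1}\mid\mathcal F_t]\le G_t-2+2\,\mathbf P(\text{slot }t\text{ is a tie}\mid\mathcal F_t).$$

*Proof.* At a split the strictly longer queue sends, so $G_{t+1}=|\overline G_t-2|$ with $\overline G_t\ge1$. At a tie $G_{t+1}=\overline G_t$. Now use $|\overline G_t-G_t|\le2$ and (4). ∎

## 4 The Decentralized Policy $\tilde g$ and Preliminary Results

When a queue crosses a slowly moving threshold, both controllers learn its length to within a constant. The policy $\tilde g$ then places the threshold just beyond the predicted path of that queue and waits for the other queue to cross it.

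Let $\psi(w)=\sqrt w\,\log w$. Fix $w_*=w_*(\lambda,\mu)$ such that, for all $w\ge w_*$,
$$60\le\psi(w)\le\min(w/5,\,w^{3/4}),\qquad (6w/\delta)\,e^{-\delta(\log w)^2/96}\le w^{-2}. \tag{6}$$
The policy $\tilde g$ is a threshold policy with three stages.

**Stage 1.** Let $\theta_t$ be one plus the smallest conditional median of $(X^1_t-D^1_t)^+$ given $U_{0:t-1}$. The stage ends with the first split, in slot $t_0$. From then on we call the queue that sent in this slot *upper* and the other queue *lower*, with superscripts $\mathrm{up}$ and $\mathrm{lo}$.

**Stage 2.** This stage consists of phases $n=1,2,\dots$. A phase ends with its first slot in which $(B^{\rm up},B^{\rm lo})\ne(1,0)$.

In odd phases the *target* is the upper queue and $\varepsilon_n=1$. In even phases the target is the lower queue and $\varepsilon_n=-1$. The other queue is the *reference*. Let $a_n$ be the threshold used in the slot preceding phase $n$. In the $k$th slot of phase $n$,
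$$\theta=\begin{cases}a_1+6k,&n=1,\\ a_2-8-6k,&n=2,\\ a_n+(m+\varepsilon_n)k+\varepsilon_nw_n,&n\ge3.\end{cases} \tag{7}$$
Here $w_2$ is five times the duration of phase 2, and $w_n=\psi(w_{n-1})$ for $n\ge3$.

A phase is *regular* if it lasts at least two slots and, in its last slot, only the target's bit changes. Phases 1 and 2 are always run. Phase $n\ge3$ is run if phase $n-1$ was regular and $w_{n-1}\ge w_*$. Otherwise Stage 3 begins.

**Stage 3.** In the first slot $\rho$ of this stage, $\theta_\rho=\lceil\theta_{\rho-1}\rceil$. Afterwards,
$$\theta_{t+1}=\theta_t+B^1_t+B^2_t-1. \tag{8}$$
This rule is modeled on the behavior of $\hat g$ once the queues are known to be balanced.

The following lemmas describe the three stages.

**Lemma 1.** $\mathbf P(t_0\ge t)\le\big(1-\tfrac12\min(\lambda,1-\lambda)\big)^t$ for all $t\ge0$.

**Lemma 2.** Suppose $\mathbf E[G_0]<\infty$, and let $\Lambda=\max_i|X^i_\rho-\theta_\rho|$. Then
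$$\mathbf E[\rho]\le\mathbf E[G_0/2+L(G_0)]+C,\qquad \mathbf E[\Lambda]\le C.$$

**Lemma 3.** Suppose that (8) is used from a stopping time $\rho$ on, that $\theta_\rho$ is an integer, and that $\Lambda=\max_i|X^i_\rho-\theta_\rho|$. Then $G_t\le2\Lambda+1$ for all $t\ge\rho$. For every $j\ge1$,
$$\mathbf E\big[((\tau-\rho)^+)^j\mid\mathcal F_\rho\big]\le C(j)(1+\Lambda)^j.$$

*Proofs.* See Appendix A.

## 5 The Balancing Problem

### 5.1 Analysis

**Theorem 1.** For $\lambda,\mu\in(0,1)$ there is a constant $C=C(\lambda,\mu)$ with the following property. For all distributions of the independent initial lengths with $\mathbf E[G_0]<\infty$, and all $g\in\mathcal G_d$,
$$\mathbf E^g[\tau]\ge\mathbf E^g[N]\ge\mathbf E[G_0/2+L(G_0)]-C,$$
whereas
$$\mathbf E^{\tilde g}[N]\le\mathbf E^{\tilde g}[\tau]\le\mathbf E[G_0/2+L(G_0)]+C.$$

The proof has three steps. The first relates $N$ to the number of slots in which routing fails to reduce the gap. The second shows that an uninterrupted flow rarely stops with a gap much below the square root of its initial gap. The third iterates this estimate.

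#### Step 1

Call slot $t$ *wasted* if $G_t\ge2$ and $G_{t+1}\ge\overline G_t$. By (4), an idle server recovers part of the loss. We therefore give the slot the weight
$$\omega_t=1_{\{t\text{ is wasted}\}}\big(1-\tfrac121_{\{\min X_{t+1}=0\}}\big).$$

**Lemma 4.** Under any $g\in\mathcal G_c$,
$$\mathbf E[N]\ge\mathbf E[G_0]/2-1+\mathbf E\sum_t\omega_t.$$

*Proof.* See Appendix B.

#### Step 2

**Lemma 5.** Take $g$, $s$ and $K$ as in Property 2. Condition on $\mathcal F_s$, and suppose that $X^1_s-X^2_s=G\ge1$. Put
$$s'=s+K,\qquad G'=G_{s'},\qquad E=\{G'\le G^{3/4},\ \min X_{s'}\le2\}.$$
Then $\mathbf P(E)\le C/\sqrt G$, and
$$\mathbf P(G'\le r)\le C(1+r)/\sqrt G\qquad\text{for }0\le r\le\sqrt G.$$

*Proof.* See Appendix B.

The controller that interrupts the flow chooses its moment without seeing the fluctuations of the other queue. This is why the bound holds for every signaling scheme.

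#### Step 3

**Lemma 6.** If $g\in\mathcal G_d$ and $\mathbf E[N]<\infty$, then $\mathbf E\sum_t\omega_t\ge\mathbf E[L(G_0)]-C$.

*Proof.* See Appendix B.

*Proof of Theorem 1.* The lower bound is trivial if $\mathbf E^g[N]=\infty$, and otherwise follows from Lemmas 4 and 6. Under $\tilde g$, Lemma 3 gives $\mathbf E[\tau]\le\mathbf E[\rho]+C(1+\mathbf E[\Lambda])$. Lemma 2 then gives the upper bound. ∎

### 5.2 Comparison with centralized information

The *greedy* centralized policy moves one customer from the longer queue to the shorter when $\overline G_t\ge2$, and otherwise does nothing.

**Corollary 1.** If $\mathbf E[G_0]<\infty$, the optimal centralized values of $\mathbf E[N]$ and $\mathbf E[\tau]$ are within one of $\mathbf E[G_0]/2$. Decentralization therefore adds $\mathbf E[L(G_0)]+O(1)$ slots.

*Proof.* Lemma 4 gives the lower bound. Under the greedy policy a balanced state stays balanced, so $N=\tau$. For $t<\tau-1$ we have $G_{t+1}=\overline G_t-2$. Hence $\sum_{t<\tau}(G_t-\overline G_t+2)\le G_0+2$. The terms of this sum are nonnegative, and by (4) each has conditional mean at least $2$. Thus $\mathbf E[\tau]\le\mathbf E[G_0]/2+1$. ∎

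## 6 The Finite Horizon Problem

We make the following assumptions, in which $p$ and $\kappa$ are fixed.

**Assumption 1.** $\lambda<\mu$, and $c(x)=x^p$ with $p>1$.

**Assumption 2.** The initial state $x=(x^1,x^2)$ is common knowledge. With $d=x^1-x^2$, we have $0\le x^2\le\kappa d$ and $T\ge d$.

Define
$$\ell=\frac{x^1+x^2}2+\frac{md}2,\qquad \chi=p(p-1)\ell^{p-2}.$$
If $Q_1$ alone sends in every slot, the mean trajectories meet at level $\ell$, which is of order $d$.

Let $g^\circ$ be the following threshold policy.

1. Use $\theta^\circ_t=\frac12(x^1+x^2)+m(t+1)$ up to and including the first slot with $B_t\ne(1,0)$.
2. Run one phase given by the third line of (7), with $Q_1$ upper and $w=d^{0.3}$ in place of $w_n$. If $B^1_t=0$ in the slot just ended, take $Q_1$ as the reference and $\varepsilon=-1$. Otherwise take $Q_2$ as the reference and $\varepsilon=1$.
3. Go to Stage 3.

### 6.1 Analysis

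**Theorem 2.** Under Assumptions 1 and 2, as $d\to\infty$,
$$\inf_{g\in\mathcal G_d}R^g_T=(1+o(1))\,\frac{\chi\sigma^2d}4,$$
uniformly in $x^2$ and $T$. The excess cost of $g^\circ$ satisfies the same formula. In particular, for $p=2$ the optimal excess cost is asymptotic to $\sigma^2d/2$.

There are three steps. The first writes the excess cost as a sum of nonnegative losses and evaluates them. The second analyzes $g^\circ$. The third reduces the lower bound to a static Gaussian team problem, which we solve exactly.

#### Step 1

Let $\Gamma$ be the greedy routing map, and let $V_n(z)$ be the cost of the greedy policy over $n$ slots from state $z$. Define
$$e_t=V_{T-t-1}(X_{t+1})-V_{T-t-1}(\Gamma\overline X_t),\qquad P_n(z)=V_n(z)-V_n(\Gamma z).$$

**Lemma 7.** For any convex increasing $c$, the greedy policy is optimal in $\mathcal G_c$. Under every policy, $e_t\ge0$ and
$$R^g_T=\sum_{t=0}^{T-1}\mathbf E[e_t]. \tag{9}$$
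Unless the strictly longer queue alone sends, $e_t\ge P_{T-t-1}(\overline X_t)$. Under a threshold policy, $e_t=0$ at a split and $e_t=P_{T-t-1}(\overline X_t)$ at a tie.

*Proof.* See Appendix C.

To evaluate $P_n$, put
$$Y_k=\sum_{t<k}(\xi^1_t-1,\ \xi^2_t+1),\qquad H(a,b)=\sum_{b<j<a}\big(c(j+1)-2c(j)+c(j-1)\big),$$
where an empty sum is zero. The vector $Y_k$ is the displacement caused by $k$ actions $(1,0)$ when neither server idles. Its first coordinate is nonincreasing in $k$, and its second is nondecreasing. Call a state *central* if both coordinates are within $d^{2/3}$ of $\ell$.

**Lemma 8.**

(a) For any convex increasing $c$ and $a\ge b+2$,
$$P_n(a,b)\ge\sum_{k=0}^{n-1}\mathbf E\big[H((a,b)+Y_k)\big],$$
with equality if $b\ge1$.

(b) Under Assumptions 1 and 2, uniformly over central states $z$ with gap $y$,
$$P_n(z)\le(1+o(1))\chi\,\big(y^2/4+Cy^{3/2}+C\big)\quad\text{for all }n,$$
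$$P_n(z)\ge(1-o(1))\chi\,\lfloor y^2/4\rfloor\quad\text{for }n\ge d/3.$$

(c) Under Assumption 1, $P_n(z)\le C(1+z^1+z^2)^{p+1}$ for all $n$ and $z$.

*Proof.* See Appendix C.

#### Step 2

Put $\bar t=\lfloor d/2\rfloor$ and
$$\gamma=\frac{\sigma\sqrt{\bar t}}2,\qquad \alpha=\frac{M^1_{0,\bar t}}{2\gamma},\qquad \beta=-\frac{M^2_{0,\bar t}}{2\gamma},\qquad t_*=\bar t+\gamma(\alpha+\beta).$$
The variables $\alpha$ and $\beta$ are independent, with mean zero and variance one. Also $2\gamma^2\sim\sigma^2d/4$.

Let $\Omega_d$ be the event that $|M^i_{s,t}|\le\sqrt{t-s}\,\log d$ for $i=1,2$ and all $0\le s<t\le d$. By (2), $\mathbf P(\Omega_d^c)$ decays faster than any power of $d$.

On $\Omega_d$, both $\gamma\alpha$ and $\gamma\beta$ are $O(\sqrt d\log d)$. For $|t-\bar t|\le d^{0.55}$, the state $x+Y_t$ is within $O(d^{0.55})$ of $(\ell,\ell)$, and
$$\begin{aligned}x^1+Y^1_t-\theta^\circ_t&=2\gamma\alpha-(t-\bar t)+O(d^{0.28}),\\ \theta^\circ_t-x^2-Y^2_t&=2\gamma\beta-(t-\bar t)+O(d^{0.28}).\end{aligned} \tag{10}$$
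Adding these gives
$$d+Y^1_t-Y^2_t=2(t_*-t)+O(d^{0.28}). \tag{11}$$
For $t<\bar t-d^{0.55}$ and large $d$, both left sides of (10) exceed $d^{0.55}/2$.

Let $s$ be the first slot with $U_s\ne(1,0)$. On $\Omega_d$, $x^1+Y^1_t$ is positive up to time $\bar t+d^{0.55}$. Moreover, $Q_2$ is nonempty at times $1,\dots,s$. Hence, on $\Omega_d$ and under any policy,
$$\overline X_t=x+Y_t+O(1)\qquad\text{for }t\le s\wedge(\bar t+d^{0.55}). \tag{12}$$

**Lemma 9.** $R^{g^\circ}_T\le(2+o(1))\chi\gamma^2$.

*Proof.* See Appendix C.

#### Step 3

In the limit, each controller observes one Gaussian variable and proposes a time for the first interruption. The earlier proposal must not come after the queues meet.

**Lemma 10.** Let $(\alpha,\phi^1)$ and $(\beta,\phi^2)$ be independent pairs, where $\alpha,\beta$ are standard normal and $\phi^1,\phi^2$ take values in $[-\infty,\infty]$. If $\phi^1\wedge\phi^2\le\alpha+\beta$ a.s., then
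$$\mathbf E\big[(\alpha+\beta-\phi^1\wedge\phi^2)^2\big]\ge2.$$
Equality holds for $\phi^1=2\alpha$ and $\phi^2=2\beta$.

*Proof.* See Appendix C.

*Proof of Theorem 2.* By Lemma 9, it suffices to consider a sequence of instances with $d\to\infty$, and policies $g\in\mathcal G_d$, along which $R^g_T/(\chi\gamma^2)$ has a finite limit. We show that this limit is at least $2$.

Apply Property 2 at time $0$, and set
$$\phi^i=\frac{K^i-1-\bar t}{\gamma},\qquad W=\alpha+\beta-\phi^1\wedge\phi^2.$$
Then $s=t_*-\gamma W$. The pairs $(\alpha,\phi^1)$ and $(\beta,\phi^2)$ are independent. By the central limit theorem and the compactness of $[-\infty,\infty]$, they converge in law along a subsequence to independent pairs with standard normal first coordinates. Let $W_\infty$ be the corresponding limit of $W$.

*A late interruption is too expensive.* Fix $y>0$. On $\Omega_d\cap\{W<-2y\}$, the action is $(1,0)$ in every slot of $[t_*+y\gamma,\ t_*+2y\gamma]$. By (11) and (12), for large $d$ the state $\overline X_t$ in these slots is central, and $Q_2$ is longer by at least $y\gamma$. By Lemmas 7 and 8(b), the losses in these slots total at least $\chi y^3\gamma^3/5$. Since $R^g_T=O(\chi\gamma^2)$, it follows that $\mathbf P(W<-2y)\to0$. Hence $W_\infty\ge0$ a.s.

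*The cost of an early interruption.* Keep only the loss $e_s$ in (9). Apply Lemmas 7 and 8(a), using the actual arrival and service variables after slot $s$ to realize the random walk. This gives
$$R^g_T\ge\mathbf E\sum_{t=s+1}^{T-1}H\big(\overline X_s+Y_t-Y_{s+1}\big). \tag{13}$$
The sum vanishes when $\overline X^1_s-\overline X^2_s\le1$, so that case needs no separate treatment.

On $\Omega_d\cap\{W>0\}$, the argument of $H$ is $x+Y_t+O(1)$ by (12). Keep the terms with $t_*-\gamma(W\wedge y)<t\le t_*$. By (11), each is at least
$$(1-o(1))\,\chi\,\big(2(t_*-t)-O(d^{0.28})\big).$$
Their sum is at least $\chi\gamma^2\big((W\wedge y)^2-o(1)\big)$. Therefore
$$\lim\frac{R^g_T}{\chi\gamma^2}\ge\mathbf E\big[(W_\infty\wedge y)^2\big].$$
Let $y\to\infty$ and apply Lemma 10. ∎

### 6.2 The policy $\hat g$, and linear costs

The optimal excess cost in Theorem 2 is of order $d^{p-1}$. The midpoint policy loses much more.

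**Corollary 2.** Under Assumptions 1 and 2, $R^{\hat g}_T\ge d^p/C$ for all large $d$.

*Proof.* While all actions have been $(1,0)$, the extreme possible lengths before routing remain $x^1+1$ and $(x^2-1)^+$. The threshold of $\hat g$ therefore stays at $\frac12(x^1+x^2)+O(1)$. On $\Omega_d$, queue $Q_1$ falls below it at time
$$s=\frac d{2(1+|m|)}+o(d).$$
For $s<t\le d/2$, both coordinates of $x+Y_t$ are of order $d$, and they differ by $d-2t+o(d)$. Thus (13) contains order $d$ terms, each of order $d^{p-1}$. ∎

The restriction $p>1$ in Theorem 2 excludes only a case in which nothing is lost.

**Corollary 3.** Let $c(x)=x$ and $\lambda,\mu\in(0,1)$. The constant threshold $\theta_t=1$ has zero excess cost for every horizon and all initial distributions with finite means.

*Proof.* At a tie, either both queues are empty or both are nonempty. Since $H=0$, Lemmas 7 and 8(a) show that every loss vanishes. ∎

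## 7 Discussion and Conclusion

We can now answer the questions of Section 1.

Signaling delays balancing by $\log_2\log_2d+O(1)$ slots when the initial gap $d$ is large. Each interruption of the flow lets the controllers cover all but about the square root of the remaining gap, and no scheme does substantially better.

Ignorance of the initial state is not the cause. Applying Theorem 1 to point masses and averaging shows that revealing both initial lengths saves only a bounded expected number of slots, however diffuse their independent distributions are. The delay comes from the arrivals and departures that occur during the transfer.

The holding cost weights the interruptions differently. An interruption at gap $y$ near the meeting point costs about $\chi y^2/4$. Under Assumptions 1 and 2, the first interruption accounts for the whole leading term. Its asymptotically optimal timing is given by a threshold midway between the two predicted queue lengths.

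Both theorems are asymptotic. They do not identify an exactly optimal policy for a fixed imbalance, and the constants in $\tilde g$ have not been tuned. The sharp excess holding cost for uncertain initial lengths and $p>1$ remains open.

## Appendix A: Proofs of the Results in Section 4

*Proof of Lemma 1.* Condition on an action history without a split. The arrival $A^1_t$ is independent of $(X^1_t-D^1_t)^+$. By the choice of the median, $B^1_t=1$ has probability at least $\lambda/2$, and $B^1_t=0$ has probability at least $(1-\lambda)/2$. By Property 1, $B^2_t$ is conditionally independent of $B^1_t$. A split therefore has probability at least $\frac12\min(\lambda,1-\lambda)$. ∎

*Proof of Lemma 2.* In the $k$th slot of phase $n$, let
$$r_k=\varepsilon_n(\theta-\overline X^{\rm ref}),\qquad q_k=\varepsilon_n(\overline X^{\rm tar}-\theta)$$
be the signed distances of the reference and the target from the threshold. Their sum is $\overline X^{\rm up}-\overline X^{\rm lo}$. Both are nonnegative in every slot except possibly the last, and the phase continues whenever both are positive.

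*(i) Duration of a phase.* For $n\ge3$, (5) and (7) give $q_{k+1}-q_k\in[-4,-\delta]$. For $n\le2$ this increment lies in $[-8,-6]$. Hence a phase in progress at time $t$ has at most
$$2+(G_t+2)/\delta \tag{14}$$
slots left, counting slot $t$. Each phase contains at most one tie.

*(ii) Phases 1 and 2.* In phase 1, $\overline X^{\rm lo}<a_1+2k$, so the lower queue never reaches the threshold. The phase ends with both bits zero. At that point $a_2-8\le X^{\rm up}<a_2$ and $X^{\rm lo}<a_2$.

It follows that $4k+1\le r_k\le6k+9$ in phase 2. This phase therefore ends with both bits one, say after $K$ slots, and both queues are then within $6K+9$ of the threshold. If $K\ge2$, the phase is regular, the lower queue is within $8$ of the threshold, and
$$4K-7\le X^{\rm up}-X^{\rm lo}\le6K+9. \tag{15}$$
In particular, if phase 3 is run, it starts with $X^{\rm up}-X^{\rm lo}\in[w_2/2,\,2w_2]$.

*(iii) The number of phases.* By (15) and Property 3, $w_2\le C(1+G_0+t_0)$. Put $u_n=\log w_n$. Then
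$$u_{n+1}=\frac{u_n}2\Big(1+\frac{2\log u_n}{u_n}\Big).$$
By (6), $u_{n+1}\le\frac34u_n$ while $w_n\ge w_*$. The product of the factors in parentheses is therefore bounded, and $u_n\le C2^{-n}u_2$. So there are at most $L(w_2)+C$ phases. By Lemma 1, the expected number of ties before $\rho$ is at most $\mathbf E[L(G_0)]+C$.

*(iv) Later phases.* Suppose that phase $n\ge3$ starts at time $s$, and write $w=w_{n-1}$. The preceding phase was regular, so $|X^{\rm ref}_s-a_n|\le8$. By (5) and (7),
$$|r_k-w_n|\le9+\Big|\sum_{t=s}^{s+k-1}\big(\overline X^{\rm ref}_t-X^{\rm ref}_t-m\big)\Big|. \tag{16}$$
Call the phase *typical* if $|M^{\rm ref}_{s,s+k}|\le w_n/4$ for all $k\le3w/\delta$. By (2) and (6), it is atypical with conditional probability at most $w^{-2}$.

Suppose that the phase is typical and starts with $X^{\rm up}-X^{\rm lo}\in[w/2,2w]$. By (14) it lasts at most $3w/\delta$ slots. A split with $\overline G_t\ge2$ leaves both queues nonempty. Induction on $k$ in (16) therefore shows that the reference can idle only in the first slot, and that
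$$|r_k-w_n|\le w_n/4+10$$
throughout the phase. Also $q_1\ge w/2-2-(w_n+11)>0$. So the phase is regular, and its last value of $q_k$ lies in $[-4,0]$. By (6), it ends with $X^{\rm up}-X^{\rm lo}\in[w_n/2,\,2w_n]$.

*(v) The bound on $\Lambda$.* Suppose that all the phases $n\ge3$ that are run are typical. By (ii) and (iv), the last phase then has $w_n<w_*$, and $\Lambda\le C$.

Otherwise let $n$ be the first atypical phase, and let $w=w_{n-1}$. That phase starts with gap at most $2w$, and at most $\log_2w$ phases remain. By Property 3 the gap stays below $Cw$ until $\rho$. Applying (14) and (16) to the last phase gives $\Lambda\le Cw$. Thus
$$\mathbf E[\Lambda]\le C+C\,\mathbf E\sum_{n\ge3\text{ run}}w_{n-1}\cdot w_{n-1}^{-2}\le C,$$
because the numbers $w_{n-1}$ in the sum decrease geometrically and are at least $w_*$.

*(vi) The bound on $\rho$.* Let $\zeta=\inf\{t:G_t\le3\}$. Property 3, optional stopping and (iii) give
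$$\mathbf E[\zeta\wedge\rho]\le\mathbf E[G_0/2+L(G_0)]+C.$$
It remains to bound $\rho-\zeta$ when $\zeta<\rho$.

Suppose first that $\zeta$ falls in Stage 1 or in phase 1 or 2. Property 3 and (15) give $w_2\le C(1+t_0)$. The number of phases, and the gap between times $\zeta$ and $\rho$, are then at most $C(1+t_0)$. By (14), $\rho-\zeta\le C(1+t_0)^2$.

Suppose next that $\zeta$ falls in a phase $n\ge3$. That phase ends within $C$ slots, with gap at most $5$. If phase $n+1$ is run, both queues are within $14$ of $a_{n+1}$ at its first decision, while the threshold is at least $60$ away from $a_{n+1}$. Phase $n+1$ then lasts one slot and Stage 3 follows. So $\rho-\zeta\le C$.

Lemma 1 now gives $\mathbf E[(\rho-\zeta)^+]\le C$. ∎

*Proof of Lemma 3.* Let $y^i_t=X^i_t-\theta_t+\frac12$ and $\eta^i_t=\overline X^i_t-X^i_t\in\{-1,0,1\}$. By (5) and (8),
$$y^i_{t+1}=y^i_t+\eta^i_t-\operatorname{sgn}(y^i_t+\eta^i_t).$$
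Hence $|y^i_t|$ never increases, and it stays at $\frac12$ once it reaches that value. This gives $G_t\le2\Lambda+1$.

If $y^i_t\ge\frac32$, then $|y^i_t|$ drops by at least one when there is no arrival. If $y^i_t\le-\frac32$, it drops by at least one when there is an arrival. The time for $|y^i_t|$ to reach $\frac12$ is therefore stochastically bounded by a sum of $\Lambda$ geometric variables with parameter $\min(\lambda,1-\lambda)$. Once this has happened for both $i$, the queues stay balanced. ∎

## Appendix B: Proofs of the Results in Section 5

Since the gap changes by at most four per slot,
$$(G_t-1)^+\le4\sum_{l\ge t}1_{\{G_l\ge2\}}. \tag{17}$$
If $\mathbf E[N]<\infty$, the expectation of the right side tends to zero as $t\to\infty$.

*Proof of Lemma 4.* We may assume $\mathbf E[N]<\infty$. Let
$$f_t=\tfrac12\big(G_t-1-1_{\{\min X_t=0\}}\big)^+.$$
Suppose that $G_t\ge2$. If $\min X_{t+1}=0$, then $G_{t+1}$ equals the total number of customers, so slot $t$ is wasted. In every case $G_{t+1}\ge\overline G_t-2$. Considering wasted and other slots separately, we obtain
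$$f_{t+1}\ge\tfrac12(\overline G_t-1)-1+\omega_t.$$
By (4), $\mathbf E[\frac12(\overline G_t-1)\mid\mathcal F_t]\ge f_t$.

If $G_t\le1$, then $f_t=\omega_t=0$. In both cases, therefore,
$$\mathbf E[f_{t+1}-\omega_t\mid\mathcal F_t]+1_{\{G_t\ge2\}}\ge f_t.$$
Take expectations and sum over $t$. The result follows because $f_0\ge G_0/2-1$, and $\mathbf E[f_t]\to0$ by (17). ∎

*Proof of Lemma 5.* We may assume that $G$ is large. On $\{G'\le G^{3/4}\}$ we have $K\ge G/5$. Queue $Q_2$ receives a customer in each of these $K$ slots except possibly the last, and $1+\xi^2_t\ge0$. Hence
$$X^2_{s'}\ge\sum_{t=s}^{s+\lceil G/5\rceil-1}(1+\xi^2_t)-2.$$
The sum has mean at least $\delta G/5$, whereas $X^2_{s'}\le G^{3/4}+2$ on $E$. By (2), $\mathbf P(E)$ is exponentially small in $G$.

On $\{G'\le r\}\setminus E$ we have $X^1_{s'}\ge3$, so $X^1_{s'-1}\ge1$. Since $X^1_t$ is nonincreasing for $s\le t<s'$, queue $Q_1$ is never empty at these times. Queue $Q_2$ can be empty only at time $s$. Consequently
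$$\big|G-2K+M^1_{s,s+K}-M^2_{s,s+K}\big|\le r+5.$$
By Property 2, this inequality holds with $K$ replaced by $K^i$ for some $i$ with $G/5\le K^i<\infty$.

Fix $i$ and condition on all the variables of station $i$. This fixes $K^i$ and $M^i_{s,s+K^i}$, and leaves the variables of the other station independent with their original law. By (3), the inequality has conditional probability at most $C(1+r)/\sqrt G$. Sum over $i$ and add $\mathbf P(E)$. ∎

*Proof of Lemma 6.* Let $h(x)=\log_2\big(b_0+\log_2(1+x)\big)$, where $b_0\ge1$ will be chosen below. Note that $h\ge L$. We first show that there is a constant $G_*$ such that, in the setting of Lemma 5,
$$\mathbf E\Big[\sum_{t=s}^{s'-1}\omega_t+h(G')\Big]\ge h(G)\qquad\text{for }G\ge G_*. \tag{18}$$

Suppose that $G'\ge10$. If $X^1_{s'-1}-X^2_{s'-1}\ge2$, then slot $s'-1$ is wasted. Otherwise that difference is at most $-6$. In that case $Q_2$ was already longer by at least two at time $s'-2\ge s$, and slot $s'-2$ is wasted. The wasted slot has weight at least $\frac12$, and it has weight $1$ if $\min X_{s'}\ge3$.

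As $G\to\infty$, $h(G^{3/4})-h(\sqrt G)$ tends to $\log_2(3/2)>\frac12$. Treating the cases $G'>G^{3/4}$ and $G'\le G^{3/4}$ separately, we obtain for large $G$
$$\sum_{t=s}^{s'-1}\omega_t+h(G')\ge1+h(G'\wedge\sqrt G)-1_{E\cup\{G'<10\}}. \tag{19}$$

Put
$$u=\log_2(1+\sqrt G),\qquad u'=\log_2\big(1+(G'\wedge\sqrt G)\big),\qquad Z=u-u'\ge0.$$
Lemma 5 gives $\mathbf P(Z\ge z)\le C2^{-z}$. We can therefore fix $b_0=b_0(\lambda,\mu)$ so that $b_0/2\ge1+\mathbf E[Z+Z^2]$.

Now $h(G)-1\le\log_2(b_0/2+u)$ and $\log v\ge1-1/v$. Hence
$$(\log2)\big(1+h(G'\wedge\sqrt G)-h(G)\big)\ge\frac{b_0/2-Z}{b_0+u'}\ge\frac{b_0/2-Z-Z^2}{b_0+u}.$$
The last inequality uses $1\le(b_0+u)/(b_0+u')\le1+Z$. The right side has expectation at least $1/(b_0+u)$. For large $G$ this exceeds $\mathbf P(E\cup\{G'<10\})$, which is at most $C/\sqrt G$. Together with (19), this proves (18). By symmetry, (18) also holds when $Q_2$ is longer and $(0,1)$ replaces $(1,0)$.

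Let $s_0=0$, and let $s_{j+1}=s_j'$ as long as $G_{s_j}\ge G_*$. Let $\nu$ be the first $j$ with $G_{s_j}<G_*$. Iterating (18) gives
$$\mathbf E\sum_t\omega_t+\mathbf E\big[h(G_{s_{j\wedge\nu}})\big]\ge\mathbf E[h(G_0)].$$
Since $s_j\ge j$, (17) implies
$$h(G_{s_{j\wedge\nu}})\le h(G_*)+C\sum_{t\ge j}1_{\{G_t\ge2\}}.$$
Let $j\to\infty$. ∎

## Appendix C: Proofs of the Results in Section 6

*Proof of Lemma 7.* We use the standard majorization argument for parallel queues (compare Hordijk and Koole 1990). Write $z\preceq z'$ if both the maximum and the sum of the coordinates of $z$ are at most those of $z'$. Equivalently, $z$ is obtained from $z'$ by relabeling the queues, removing customers, and moving customers from a strictly longer queue to the shorter one.

We claim that $V_n$ is monotone for $\preceq$. The one-slot cost is monotone. The map $\Gamma$ preserves the order, since it keeps the sum and
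$$\max\Gamma z=\max\big(\max z-1,\ \lceil(z^1+z^2)/2\rceil\big).$$
It remains to check that averaging over arrivals, and separately over departures, preserves monotone functions. Relabeling and removal cause no difficulty. For a transfer, compare $(a,b)$ with $(a-1,b+1)$, where $a\ge b+2$, using the same random variables. If the first state becomes $(a',b')$, then $a'>b'$, and the second becomes a state that is coordinatewise at most $(a'-1,b'+1)$. The claim follows by induction on $n$.

Every action gives $X_{t+1}\succeq\Gamma\overline X_t$, so $e_t\ge0$. The recursion
$$V_{T-t}(X_t)=c(X^1_t)+c(X^2_t)+\mathbf E[V_{T-t-1}(\Gamma\overline X_t)\mid\mathcal F_t]$$
telescopes to $J^g_T-\mathbf E[V_T(X_0)]=\sum_t\mathbf E[e_t]$. This proves both the optimality of the greedy policy and (9).

Unless the strictly longer queue alone sends, $X_{t+1}\succeq\overline X_t$. At a tie, $X_{t+1}=\overline X_t$. At a split, $X_{t+1}$ equals $\Gamma\overline X_t$ up to relabeling. ∎

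*Proof of Lemma 8.* (a) Let $z=(a,b)$, and let $\bar z$ be the state reached from $z$ after service and arrivals. Both coordinates of $\Gamma z$ are positive, so the same variables take $\Gamma z$ to $z'=z+Y_1$. Thus
$$P_n(z)=H(z)+\mathbf E\big[V_{n-1}(\Gamma\bar z)-V_{n-1}(\Gamma z')\big].$$

Suppose that the first coordinate of $z'$ exceeds the second by at least two. Then $\Gamma\bar z\ge z'$ coordinatewise, with equality if $b\ge1$. So the bracket is at least $P_{n-1}(z')$, with equality if $b\ge1$.

Otherwise both $\Gamma\bar z$ and $\Gamma z'$ are balanced. The total of the former is at least that of the latter, with equality if $b\ge1$. So the bracket is nonnegative, and it is zero if $b\ge1$. In this case $H(z+Y_k)=0$ for all $k\ge1$.

The second coordinate of $z'$ is at least $b$, so induction on $n$ proves (a).

(b) By symmetry, suppose that the first queue is longer. The bounds are trivial if $y\le1$. Let $Z_k=M^1_{0,k}-M^2_{0,k}$. For $k\le d^{3/4}$, both coordinates of $z+Y_k$ are $\ell(1+o(1))$, so
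$$H(z+Y_k)=(1+o(1))\chi\,(y-1-2k+Z_k)^+.$$
Jensen's inequality and the identity $\sum_{k\ge0}(y-1-2k)^+=\lfloor y^2/4\rfloor$ give the lower bound.

For the upper bound, use $\mathbf E|Z_k|\le\sqrt k$ in the terms with $k\le y$. A term with $k>y$ is nonzero only if $Z_k>k$, which has exponentially small probability by (2). The terms with $y<k\le d^{3/4}$ therefore contribute $O(\chi)$. Since $H(z+Y_k)\le Cd^p$ for all $k$, the remaining terms contribute $o(\chi)$.

(c) Under the greedy policy, from time $1$ on, both servers are busy whenever at least two customers are present. The total then moves as a random walk with bounded steps and mean step $2m<0$. From $1$ it moves to $0$ with probability $\mu(1-\lambda)^2$, and otherwise to at most $3$. By (2), the time $\tau_0$ to empty the system therefore has $j$th moment at most $C(j)(1+z^1+z^2)^j$.

Since $V_n(0,0)$ is nondecreasing in $n$,
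$$V_n(z)\le\mathbf E\big[\tau_0(z^1+z^2+2\tau_0)^p\big]+V_n(0,0).$$
Also $V_n(\Gamma z)\ge V_n(0,0)$. Subtracting proves (c). ∎

*Proof of Lemma 9.* By Lemma 7, losses occur only at ties. We first work on $\Omega_d$.

By (10) and (12), the first part of $g^\circ$ ends in slot $\bar t+2\gamma(\alpha\wedge\beta)+O(d^{0.28})$. The state is then central, with gap $2\gamma|\alpha-\beta|+O(d^{0.28})$. By Lemma 8(b), the loss in this slot is at most
$$(1+o(1))\chi\big(\gamma^2(\alpha-\beta)^2+O(d^{0.8})\big).$$
This has expectation $(2+o(1))\chi\gamma^2$.

The reference of the next phase has just crossed the threshold, so it starts within $8$ of it. By (14), the phase lasts $O(\sqrt d\log d)$ slots. The state stays central and no server idles. By (16), $r_k=w+O(d^{0.28})>0$ throughout.

The phase therefore ends with $q_k\le0$. At that moment $\overline X^1-\overline X^2\ge-5$, because at most two slots have passed since a split $(1,0)$. Hence both queues are within $2w$ of the threshold, and the loss in this slot is $O(\chi w^2)$.

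By Lemma 3, the gap is $O(w)$ throughout Stage 3. By the same lemma and Markov's inequality, $\tau-\rho\le d^{0.35}$ outside an event whose probability decays faster than any power of $d$. Off that event the state remains central until $\tau$, and there are no losses after $\tau$. The losses in Stage 3 then total
$$O(\chi w^2d^{0.35})=O(\chi d^{0.95})=o(\chi\gamma^2).$$

It remains to treat the exceptional events. In the first part of $g^\circ$, the quantity $\theta^\circ_t-\overline X^2_t$ decreases by at least $|m|>0$ per slot. Together with (14), this shows that $\rho\le Cd$ and $\Lambda\le Cd$ on every sample path. By Lemma 3, every moment of $\tau$ is bounded by a power of $d$. By Lemma 8(c),
$$\sum_te_t\le C\tau(d+\tau)^{p+1}.$$
The Cauchy–Schwarz inequality now shows that the exceptional events contribute $o(\chi\gamma^2)$, uniformly in $T$. ∎

*Proof of Lemma 10.* Let $Z=\alpha+\beta$ and $\phi=\phi^1\wedge\phi^2$. Since $\phi\le Z$,
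$$(Z-\phi)^2=\int_{\mathbb R}2(Z-u)^+\,1_{\{\phi\le u\}}\,du. \tag{20}$$
Fix $u$ with $\mathbf P(\phi>u)>0$. Let $a$ be the essential infimum of $\alpha$ on $\{\phi^1>u\}$, and let $b$ be that of $\beta$ on $\{\phi^2>u\}$. By independence, $a+b$ is the essential infimum of $Z$ on $\{\phi>u\}$. Hence $a+b\ge u$, and both $a$ and $b$ are finite. Up to a null set,
$$\{\phi>u\}\subseteq\{\alpha\ge a,\ \beta\ge u-a\}=\{a\le\alpha\le a+Z-u\}.$$

Given $Z$, the variable $\alpha$ is normal with mean $Z/2$. Among intervals of length $Z-u$, the one centered at $Z/2$ has the largest probability, and it corresponds to $a=u/2$. Therefore, for every $u$,
$$\mathbf P(\phi>u\mid Z)\le\mathbf P\big(2(\alpha\wedge\beta)>u\mid Z\big)\quad\text{a.s.}$$
Apply (20) to both $\phi$ and $2(\alpha\wedge\beta)$. This gives
$$\mathbf E[(Z-\phi)^2]\ge\mathbf E\big[(Z-2(\alpha\wedge\beta))^2\big]=\mathbf E[(\alpha-\beta)^2]=2.\qquad∎$$
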